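# Minimax density estimation on the torus by dual ascent, without early stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual ascent estimates a density by composing many simple maps, each obtained from one gradient step on the log-likelihood of the sample. A finite-sample theory is given for a version of this procedure on the $n$-dimensional torus with uniform target. Each map is a sinusoidal displacement along a random direction, with frequency at most $N$. The steps are polylogarithmically small, and are reduced further at high frequencies during a warm-up. For $m$ observations from a positive density of any Hölder smoothness $\beta>0$, and $N\approx m^{1/(2\beta+n)}$, the estimate attains the minimax rate in $L^1$, and in Wasserstein distance if $n\ge3$. It does so after $N^n$ steps, up to logarithmic factors, and keeps this accuracy at all later steps. With high probability the maps converge to a diffeomorphism that carries the sample onto an exact equal-weight quadrature rule. Convergence and uniform consistency persist for $N^n$ as large as $m$ divided by a power of $\log m$. Both fail once $(N+1)^n>m$.

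**Key words.** Density estimation, normalizing flows, maximum likelihood, minimax rates.

**AMS subject classifications.** 62G07, 62G20, 65C35.

## 1. Introduction and problem setting

A density fitted to data is useful to the extent that it describes data not yet seen. A physicist looking for anomalous collisions, an actuary pricing a combination of losses and an engineer generating test cases all evaluate their model away from the observations that produced it. Often that model is a normalizing flow [2]: a long composition of invertible maps, tuned by gradient steps on the likelihood. Such compositions can place a spike on every observation, and the likelihood rewards them for doing so. One would like to know when the training nonetheless returns a good estimate, and how good.

Let $x^1,\dots,x^m$ be independent observations of $n$ variables with unknown density $\rho$. Given a target density $\mu$, each diffeomorphism $\phi$ defines an estimate and its log-likelihood,
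$$\tilde\rho(x)=\det D\phi(x)\,\mu(\phi(x)),\qquad L[\phi]=\frac1m\sum_{j=1}^m\log\tilde\rho(x^j).\tag{1.1}$$
The dual ascent of Tabak and Vanden-Eijnden [1], developed further in [3], builds $\phi$ one factor at a time. It draws a random direction and moves the particles $z^j=\phi(x^j)$ along it by a map with few parameters, chosen by one gradient step. Earlier factors are never revisited.

The convergence arguments in [1] concern an infinite sample. For a finite one, the authors propose that each map vary on a length-scale exceeding the spacing of the particles. It is not evident that this rule can work: a length-scale imposed on the factors is not inherited by their composition, and every factor depends on the same sample.

Earlier theory mostly treats the statistics and the dynamics separately. Statistical rates are known for triangular maps [4], including the minimax rate [5], and nearly minimax rates are known for flows of ordinary differential equations [6]. These results concern global optimizers of a likelihood objective, not the output of a gradient method. The convergence results for iterated one-dimensional maps in [7, 8, 9] concern exact distributions. Averaged over its random choices, dual ascent is a form of Stein variational gradient descent [10]. Finite-particle bounds for that method [11] control the positions of the particles, but not the Jacobian in (1.1). For the related mean-field equations on the torus, [12, 13] prove convergence in strong norms, globally for the Coulomb kernel and locally for smoother ones. In one dimension, Ruppert and Cline [14] obtained fast rates from a fixed number of iterated transformations.

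Here we analyze a complete algorithm of the type proposed in [1], with a finite sample, discrete steps and random directions. We work on the torus, with uniform target and sinusoidal maps of frequency at most $N$, using small steps and a warm-up. For every positive Hölder density, in every dimension, the rule of [1] turns out to be correct up to logarithms.

- If $N$ exceeds a power of $\log m$, and the wavelength $1/N$ exceeds the spacing $m^{-1/n}$ by a power of $\log m$, then with high probability the ascent comes to rest by itself, uniformly close to $\rho$.
- For the appropriate $N$ its error has the minimax order, with no logarithmic loss. This holds simultaneously at all steps after the first $N^n(\log m)^{O(1)}$.
- If $(N+1)^n>m$, the estimate blows up on the sample.

The density need not be close to the target. To our knowledge, this is the first minimax guarantee in general dimension for a flow built from one-dimensional maps by gradient steps on the sample likelihood.

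Section 2 describes the ideal flow that guides the analysis. Section 3 defines the algorithm and states the results. Section 4 bounds the fluctuations due to the sample and to the directions. Section 5 shows that the map stays regular, section 6 that it converges, and section 7 that its error has the optimal order.

## 2. The continuous case

Throughout, $\mathbb T=(\mathbb R/2\pi\mathbb Z)^n$ carries Lebesgue measure normalized to mass one, and $\mu\equiv1$. This section serves only as motivation.

Suppose that the sample is infinite, and let $f_s$ be the density of the particles at time $s$. A velocity field $u$ increases the log-likelihood at the rate $\int(f_s-1)\operatorname{div}u$. Among gradient fields measured by $\|\operatorname{div}u\|_2$, the steepest ascent is
$$u=\nabla\Delta^{-1}(f_s-1).\tag{2.1}$$
Since $f_s\circ\phi_s=\rho/\tilde\rho_s$, the estimate obeys $\partial_s\tilde\rho_s=\tilde\rho_s\,(\operatorname{div}u)\circ\phi_s=\rho-\tilde\rho_s$. Hence
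$$\tilde\rho_s=e^{-s}+(1-e^{-s})\rho.\tag{2.2}$$
The particles follow a nonlinear flow, while the estimate travels along a straight segment, as in Moser's construction [15]. This explicit solvability along characteristics is familiar for Coulomb interactions [16, 12].

The algorithm below approximates (2.1) one Fourier mode at a time. The difficulty is that the flow deforms space by an amount of order one. It therefore carries sampling noise across the cutoff frequency, by a map that itself depends on that noise.

## 3. Ascent through one-dimensional maps

**3.1. A family of maps.** Fix an integer $N\ge1$, and let $\Lambda=\{k\in\mathbb Z^n:0<|k|_\infty\le N\}$. For $k\in\Lambda$ and $\alpha\in\mathbb C$ with $|\alpha|<1$, put
$$\psi_{k,\alpha}(z)=z+\frac{k}{|k|^2}\operatorname{Im}(\alpha e^{ik\cdot z}),\qquad \det D\psi_{k,\alpha}=1+\operatorname{Re}(\alpha e^{ik\cdot z}).\tag{3.1}$$
This diffeomorphism moves each point along $k$ by an amount depending only on $k\cdot z$. Flows on tori built from circle maps also appear in [17].

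For $N\ge2$, the likelihood is unbounded over compositions of these maps. Indeed, the frequencies 1 and 2 in the first coordinate generate the Lie algebra of all trigonometric vector fields on the circle. By the Trotter formulas, compositions approximate the flow of any such field in $C^1$. If the field vanishes with slope one at every $x^j_1$, its flow at time $s$ has log-likelihood $s$. Any protection against overfitting must therefore come from the ascent.

**3.2. Random directions and ascent.** Start from $\phi_0=\mathrm{id}$. At step $t$, the gradient of $L[\psi_{k,\alpha}\circ\phi_t]$ with respect to $\alpha\in\mathbb C=\mathbb R^2$, at $\alpha=0$, is
$$c_t(k)=\frac1m\sum_{j=1}^me^{-ik\cdot\phi_t(x^j)}.$$
Draw $k_t$ uniformly from $\Lambda$, independently of everything else, and set
$$\alpha_t=\eta\,\lambda_t(k_t)\,c_t(k_t),\qquad\phi_{t+1}=\psi_{k_t,\alpha_t}\circ\phi_t,\qquad\tilde\rho_t=\det D\phi_t.\tag{3.2}$$
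Here $\eta\in(0,\frac12]$ is the step size, and $\lambda_t$ implements the warm-up. Fix an even $\chi\in C_c^\infty((-1,1)^n)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]^n$, and define
$$\ell=\log m,\quad\tau=\frac{\eta}{|\Lambda|},\quad J=\Big\lceil\frac{\ell^2}{\tau}\Big\rceil,\quad\lambda_t(k)=\begin{cases}\chi(k/N),&t<2J,\\1,&t\ge2J.\end{cases}\tag{3.3}$$
One step corresponds to time $\tau$ in section 2. The same sample is used at every step, and the step size is never decreased.

**3.3. Accuracy and computational effort.** Let $\mathcal P(\beta,R)$ be the set of probability densities on $\mathbb T$ with $\rho\ge1/R$ and $\|\rho\|_{C^\beta}\le R$. We write $D_{KL}$ for the Kullback–Leibler divergence and $W_2$ for the quadratic Wasserstein distance.

**Theorem 3.1.** *Let $n\ge1$, $\beta>0$, $R>1$ and $A=20n+91$. There are constants $C$ and $m_0$, depending only on $n,\beta,R,\chi$, with the following property. Suppose that $m\ge m_0$, $\rho\in\mathcal P(\beta,R)$ and*
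$$m^{-1}\le\eta\le\ell^{-A},\qquad\ell^{A/\min(\beta,1)}\le N\le(m/\ell^A)^{1/n}.\tag{3.4}$$
*Then there is an event $\Omega$, of probability at least $1-1/m$ over the sample and the directions, for which the following hold.*

*(a) On $\Omega$, for every $t\ge0$, the map $\phi_t$ and its inverse are $C$-Lipschitz, and*
$$\|\tilde\rho_t-\rho-(1-\tau)^t(1-\rho)\|_\infty\le1/\ell.$$

*(b) On $\Omega$, $\phi_t$ converges with all its derivatives to a diffeomorphism $y$, and*
$$\frac1m\sum_{j=1}^me^{ik\cdot y(x^j)}=0\qquad\text{for all }k\in\Lambda.$$

*(c) With $\delta^2=N^{-2\beta}+N^n/m$,*
$$\mathbb E\Big[1_\Omega\sup_{t\ge3J}\big(\|\tilde\rho_t-\rho\|_2^2+D_{KL}(\rho,\tilde\rho_t)\big)\Big]\le C\delta^2.$$
*If $n\ge3$, also $\mathbb E\big[1_\Omega\sup_{t\ge3J}W_2^2(\tilde\rho_t,\rho)\big]\le C\delta^2/N^2$.*

The $L^1$ and Wasserstein distances are bounded, so the complement of $\Omega$ contributes only $O(1/m)$ to their mean squares. This gives the following consequence.

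**Corollary 3.2.** *Take $N=\lceil m^{1/(2\beta+n)}\rceil$ and $\eta=\ell^{-A}$. For large $m$, uniformly over $\rho\in\mathcal P(\beta,R)$,*
$$\mathbb E\sup_{t\ge3J}\|\tilde\rho_t-\rho\|_1^2\le Cm^{-\frac{2\beta}{2\beta+n}},$$
*and, if $n\ge3$,*
$$\mathbb E\sup_{t\ge3J}W_2^2(\tilde\rho_t,\rho)\le Cm^{-\frac{2\beta+2}{2\beta+n}}.$$

These are the minimax rates for Hölder densities bounded below [18, 19]. They are reached after $3J=O(m^{n/(2\beta+n)}\ell^{A+2})$ steps, each costing $O(nm)$ operations. Up to logarithms, the flow then has as many parameters as an optimal Fourier series estimator.

**3.4. Over-resolution.** The upper bound on $N$ in (3.4) is sharp apart from its logarithmic factor.

**Proposition 3.3.** *If $(N+1)^n>m$ and $0<\eta\le\frac12$, then for every sample, almost surely,*
$$\liminf_{t\to\infty}\frac{L[\phi_t]}{t}\ge\frac\tau2\Big(\frac{(N+1)^n}{m}-1\Big)>0.$$
*In particular, $\max_j\tilde\rho_t(x^j)$ grows exponentially.*

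*Proof.* We use a classical positivity argument [20]. The product Fejér kernel of degree $N$ is nonnegative, equals $(N+1)^n$ at the origin, and has Fourier coefficients in $[0,1]$. Averaging it over all pairs of particles gives
$$1+\sum_{k\in\Lambda}|c_t(k)|^2\ge(N+1)^n/m.$$
Since $\log(1+g)\ge g-g^2$ for $|g|\le\frac12$, each step $t\ge2J$ increases $L$ by at least $\frac\eta2|c_t(k_t)|^2$. The strong law for bounded martingale differences completes the proof. ∎

The next four sections prove Theorem 3.1.

## 4. Kernels and fluctuations

The symbols $\lesssim$ and $O(\cdot)$ hide constants depending only on $n,\beta,R,\chi$, and $m$ is large in terms of these. Put
$$\gamma=\min(\beta,1),\qquad Q=\ell^{2n+9},\qquad\omega=Q^{-5},$$
and fix an integer $r>\max(n,\beta)$. Assumption (3.4) gives
$$\eta\le\omega^2,\qquad N^n\ell/m\le\omega^2,\qquad N^{-\gamma}\le\omega,\qquad J\le m^3.\tag{4.1}$$

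Let $\nu_t$ be the empirical measure of the particles, so that $c_t(k)$ are its Fourier coefficients. Write the map at step $t$ as $\psi_t=\mathrm{id}+v_t$, and put $g_t=\operatorname{div}v_t$ and $a_t=|\alpha_t|\le\eta$. Let $\mathbb E_t$ denote expectation given the sample and $k_0,\dots,k_{t-1}$. Then
$$\mathbb E_tv_t=\tau u_t,\qquad u_t=G_t*\nu_t,\qquad G_t(z)=\sum_{k\in\Lambda}\lambda_t(k)\frac{k}{|k|^2}\sin(k\cdot z).\tag{4.2}$$
With Euclidean norms on tensors, $\|D^jv_t\|_\infty=a_t|k_t|^{j-1}$. Parseval's identity gives
$$\mathbb E_t\|D^jv_t\|_\infty^2=\eta\tau\|D^ju_t\|_2^2\quad(j\ge0),\qquad\|v_t\|_\infty\le\eta\|u_t\|_2.\tag{4.3}$$
Both $v_t$ and $u_t$ have spectrum in $\Lambda$. By Bernstein's inequality for trigonometric polynomials, each derivative increases their maximum norm by a factor $O(N)$ at most.

**4.1. Kernels.** Let $|z|$ denote the distance from $z\in\mathbb T$ to the origin. If $\Phi$ is smooth and supported in $[-4,4]^n$, and $M\ge1$, Poisson summation gives, for each fixed $j$,
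$$\Big|D^j\sum_k\Phi(k/M)e^{ik\cdot z}\Big|\lesssim\|\Phi\|_{C^{n+3}}M^{n+j}(1+M|z|)^{-n-3}.\tag{4.4}$$
Let $X$ and $S$ be the Fourier multipliers with symbols $\chi(k/N)$ and $\chi(k/4N)$, and let $K$ be the kernel of $S$. The operator $S$ preserves all frequencies with $|k|_\infty\le2N$. During the warm-up, $\operatorname{div}u_t=X\nu_t-1$. We also use the function
$$H(z)=N^n(1+N|z|)^{-n-1},\qquad\|H\|_1\lesssim1.$$

For $k\ne0$, write $\chi(k/N)$ as the sum of $\chi(k/M)-\chi(2k/M)$ over $M=N,N/2,\dots$ with $M\ge1$. Applying (4.4) to each piece yields
$$|D^jG_0(z)|\lesssim(|z|+1/N)^{1-n-j},\qquad j=1,2.\tag{4.5}$$
The kernel $G_{2J}$ is obtained by replacing $N$ with $2N$ in $G_0$ and convolving with the product Dirichlet kernel of degree $N$, whose $L^1$ norm is $O(\ell^n)$. Consequently,
$$\|DG_t\|_1\lesssim\ell^{n+1},\qquad\|(1-X)G_0\|_1\lesssim\frac1N,\qquad\|G_{2J}-G_0\|_1\lesssim\frac{\ell^n}N.\tag{4.6}$$
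For the last two bounds, note that $1-\chi$ vanishes near the origin. The symbols therefore have the forms $N^{-1}\Phi(k/N)$ and $1_\Lambda(k)N^{-1}\Phi(k/N)$, each with a fixed smooth $\Phi$.

**4.2. The sample.** Put $\rho_0=S\rho$. Standard approximation estimates give
$$\|\rho-\rho_0\|_\infty\lesssim N^{-\beta},\quad\|D^r\rho_0\|_\infty\lesssim N^{r-\beta},\quad\|\rho_0\|_{C^\gamma}\lesssim1,\quad\rho_0\ge\frac1{2R}.\tag{4.7}$$
Let $\rho_t$ be the push-forward of $\rho_0$ by $\phi_t$, and let $\xi_t=\nu_t-\rho_t$. Thus $\xi_t$ is the push-forward of $\xi_0$. For $p=1,2$ we measure it by
$$|\xi|_p=\sup\Big\{\Big|\int F\,d\xi\Big|:F\text{ smooth},\ \|F\|_{r,p}\le1\Big\},\qquad\|F\|_{r,p}=\sum_{j=0}^rN^{-j}\|D^jF\|_p.$$

**Lemma 4.1.** *We have $\mathbb E|\xi_0|_2^2\lesssim\delta^2$. With probability at least $1-1/(2m)$,*
$$|\xi_0|_1\lesssim\omega.\tag{4.8}$$

*Proof.* By (4.7), it suffices to treat $\nu_0-\rho$. Its Fourier coefficients have mean square at most $1/m$, and $\sum_k(1+|k|/N)^{-2r}\lesssim N^n$. This proves the first claim.

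For $j\ge0$, let $X_j$ have symbol $\chi(k/M)$ with $M=2^jN$. At each point, $X_j(\nu_0-\rho)$ is an average of $m$ independent centered variables whose size and variance are $O(M^n)$. Its maximum modulus is at most twice that on a grid of $O(M^n)$ points. Bernstein's probability inequality and a union bound show that, with the stated probability and for all $j$,
$$\|X_j(\nu_0-\rho)\|_\infty\lesssim\sqrt{\frac{M^n(\ell+j)}m}+\frac{M^n(\ell+j)}m\lesssim(j+1)2^{jn}\omega.$$
Split $F$ into $F_0=X_0F$ and $F_j=(X_j-X_{j-1})F$. Then $X_{j+1}F_j=F_j$ and $\|F_j\|_1\lesssim2^{-jr}\|F\|_{r,1}$. The resulting series converges because $r>n$. ∎

**4.3. The directions.** We use Freedman's inequality [21]. Suppose that a real martingale starts at zero, has increments bounded by $b$, and has total conditional variance at most $V$. Then its absolute value ever exceeds $y$ with probability at most $2\exp(-y^2/(2V+2by))$.

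**Lemma 4.2.** *Fix the sample and a number $\sigma>0$. For $t<3J$, let $Y_t$ be a function on $\mathbb T$ or on $\mathbb T\times\mathbb S^{n-1}$, with values in a fixed finite-dimensional space, determined by $k_0,\dots,k_t$. Suppose that*
$$|Y_t|\lesssim\eta\sigma,\qquad\mathbb E_t|Y_t|^2\lesssim\eta\tau\sigma^2,\qquad\operatorname{Lip}Y_t\le m^{O(1)}\sigma.$$
*Then there is $c>0$ such that, with probability at least $1-e^{-c\ell^2}$,*
$$\max_{s\le3J}\Big\|\sum_{t<s}(Y_t-\mathbb E_tY_t)\Big\|_\infty\lesssim\ell^2\omega\sigma.$$

*Proof.* At a fixed point, the total conditional variance is $O(\eta\ell^2\sigma^2)$. Apply Freedman's inequality to each component with $y=\ell^2\sqrt\eta\,\sigma$, and take a union bound over a sufficiently fine net of $m^{O(1)}$ points. ∎

## 5. Evolution of the map

Fix a sample satisfying (4.8). The discrete counterpart of (2.2) is
$$\bar\rho_t=e_t+(1-e_t)\rho_0,\qquad e_t=(1-\tau)^t.$$
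Define $b_t$ and $q_t$ by
$$b_t\circ\phi_t=1-\frac{\bar\rho_t}{\tilde\rho_t},\qquad q_t\circ\phi_t=\frac{\rho_0}{\bar\rho_t}.$$
The function $b_t$ measures the departure from the ideal evolution. We have $b_0=0$ and
$$\rho_t=q_t(1-b_t),\qquad\nu_t=q_t-q_tb_t+\xi_t.\tag{5.1}$$
Let $\Gamma_t\ge1$ be the largest operator norm of $D\phi_t$ or $(D\phi_t)^{-1}$ on $\mathbb T$, and put
$$w_t=\begin{cases}(1-\tau/2)^{t-J}+\ell Q\omega/N,&J\le t<2J,\\(1-\tau/2)^{t-2J}Q^2\omega/N,&2J\le t\le3J.\end{cases}$$

**Proposition 5.1.** *There are constants $M_1,\dots,M_r$ such that, with probability at least $1-m^{-2}$, the following hold for all $t\le3J$:*

*(I) $\Gamma_t\le M_1$, and $\|D^j\phi_t\|_\infty\le M_jN^{j-1}$ for $2\le j\le r$;*

*(II) $\|b_t\|_\infty\le Q\omega$ if $t\le2J$, and $\|b_t\|_\infty\le Q^3\omega$ if $t>2J$;*

*(III) $\|u_t\|_\infty\le w_t$ if $t\ge J$.*

The proof occupies this section. Let $T$ be the first step at which one of the conditions fails, with $T=3J+1$ if none does. We apply Lemma 4.2 a total of $O(J)$ times, always to increments that are set to zero for $t\ge T$. Its Lipschitz hypothesis follows from (I), since the increments are explicit expressions whose gradients involve at most $r$ derivatives of $\phi_t$.

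All these applications succeed with probability at least $1-m^{-2}$. On that event we verify (I), (II) and (III), in this order, at every step $s\le\min(T,3J)$. This forces $T>3J$. Hidden constants may depend on the $M_j$, except where we say otherwise.

**5.1. The velocity field.** Suppose that (I) and (II) hold at step $t$. The chain rule gives $\|F\circ\phi_t\|_{r,p}\lesssim\|F\|_{r,p}$, so
$$|\xi_t|_p\lesssim|\xi_0|_p,\qquad p=1,2.\tag{5.2}$$
This bound is deterministic, so the dependence of $\phi_t$ on the sample causes no difficulty. Testing against the kernels of $S$ and $X$, and using (5.1), we get
$$\begin{gathered}\|S\xi_t\|_\infty+\|X\xi_t\|_\infty\lesssim\omega,\\\|\rho_t-1\|_\infty+\|S\nu_t-1\|_\infty\lesssim e_t+\|b_t\|_\infty+\omega.\end{gathered}\tag{5.3}$$
Testing against a bump function gives
$$\nu_t(B)\lesssim N^{-n}\quad\text{for every ball }B\text{ of radius }1/N.\tag{5.4}$$

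Since $\rho_0/\bar\rho_t-1=e_t(\rho_0-1)/\bar\rho_t$, we have
$$|q_t-1|\lesssim e_t,\qquad|q_t(z-y)-q_t(z)|\lesssim e_t\min\{1,(\Gamma_t|y|)^\gamma\},\tag{5.5}$$
with constants independent of the $M_j$. The kernel $DG_0$ has mean zero. Integrating (5.5) against (4.5) bounds $DG_0*q_t$ by a multiple of $e_t(1+\log\Gamma_t)$, as in the logarithmic estimate of Beale, Kato and Majda [22]. For the other terms in (5.1) we use (4.6). That bound also suffices for $q_t-1$ when $t\ge2J$, because $e_t\le e^{-\ell^2}\le\omega$ for all $t\ge J$. Therefore
$$\|Du_t\|_\infty\le C_0e_t(1+\log\Gamma_t)+O\big(\ell^{n+1}(\|b_t\|_\infty+\omega)\big),\tag{5.6}$$
where $C_0$ is independent of the $M_j$. The last term is $O(Q^{-1})$. In particular, (4.3) gives $\mathbb E_ta_t^2\lesssim\eta\tau$.

**5.2. Derivatives of the map.** For a unit vector $\theta$, let $\theta_t=D\phi_t\theta/|D\phi_t\theta|$. Then
$$\log|D\phi_{t+1}\theta|-\log|D\phi_t\theta|=\theta_t\cdot(Dv_t\circ\phi_t)\theta_t+O(a_t^2).$$
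Lemma 4.2 with $\sigma=1$, followed by (5.6), gives for large $m$
$$\log\Gamma_s\le\sum_{t<s}\tau\|Du_t\|_\infty+O(\ell^2\omega)\le1+C_0\sum_{t<s}\tau e_t(1+\log\Gamma_t).$$
Since $\sum_t\tau e_t=1$, Gronwall's inequality yields $\Gamma_s\le M_1:=\exp(2e^{C_0})$. It follows that
$$\sum_{t<s}\tau\|Du_t\|_\infty\le C_1:=1+C_0(1+\log M_1).$$

For $j\ge2$, put $\Xi_t=(D\phi_t)^{-1}D^j\phi_t$. The chain rule gives
$$\Xi_{t+1}-\Xi_t=(D\phi_t)^{-1}(D\psi_t\circ\phi_t)^{-1}\sum_{l=2}^j(D^lv_t\circ\phi_t)[P_{j,l}].\tag{5.7}$$
Here $P_{j,l}$ is a polynomial in $D\phi_t,\dots,D^{j-1}\phi_t$, of size $O(N^{j-l})$. Replacing $(D\psi_t)^{-1}$ by the identity costs $O(a_t^2N^{j-1})$. What remains is linear in $v_t$. Its conditional mean is at most $C'\tau N^{j-1}\|Du_t\|_\infty$, where $C'$ depends on $M_1,\dots,M_{j-1}$ but not on the later constants. Lemma 4.2 with $\sigma=N^{j-1}$ gives
$$\|\Xi_s\|_\infty\le(C'C_1+1)N^{j-1}.$$
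Choosing $M_j=M_1(C'C_1+1)$ successively proves (I).

**5.3. The density.** We have $\bar\rho_{t+1}=\bar\rho_t+\tau(\rho_0-\bar\rho_t)$ and $\tilde\rho_{t+1}=\tilde\rho_t(1+g_t\circ\phi_t)$. Hence
$$\Delta_t:=b_{t+1}\circ\psi_t-b_t=(1-b_t)\frac{g_t-\tau(q_t-1)}{1+g_t},\qquad|\Delta_t|\lesssim a_t+\tau.\tag{5.8}$$
Dropping the denominator changes the conditional mean by $O(\eta\tau)$.

First let $s\le2J$. For $t<s$, we then have $\mathbb E_t\Delta_t=\tau(1-b_t)(X\nu_t-q_t)+O(\eta\tau)$. By (5.1),
$$X\nu_t-q_t=-Xb_t-X((q_t-1)b_t)+(Xq_t-q_t)+X\xi_t.$$
The last two terms are $O(\omega)$, by (5.5), (4.1) and (5.3). Since $\|b_t\|_\infty^2\le\omega$,
$$\|\mathbb E_t\Delta_t+\tau Xb_t\|_\infty\lesssim\tau(e_t\|b_t\|_\infty+\omega).\tag{5.9}$$

The operator $-X$ is not dissipative in the maximum norm, so we integrate it exactly. Define
$$F_t=\big((1-\tau X)^{s-t}b_t\big)\circ\phi_t,\qquad0\le t\le s.$$
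Then $F_0=0$ and $F_s=b_s\circ\phi_s$. For a given $t<s$, write $W=(1-\tau X)^{s-t-1}$ as the identity plus convolution with a kernel $K_W$. The symbol of $K_W$ is $\Phi(k/N)$, where $\Phi=(1-\tau\chi)^{s-t-1}-1$ satisfies
$$\|\Phi\|_{C^{n+3}}\lesssim\Theta_s:=(1+\tau s)^{n+3}.$$
At $z=\phi_t(x)$, a change of variables gives the identity
$$F_{t+1}(x)-F_t(x)=W(\Delta_t+\tau Xb_t)(z)+\int\mathcal C(z,y)(b_t+\Delta_t)(y)\,dy,$$
where
$$\mathcal C(z,y)=K_W(\psi_t(z)-\psi_t(y))(1+g_t(y))-K_W(z-y).$$
Because $|v_t(z)-v_t(y)|\le a_t|z-y|$, Taylor's formula and (4.4) give
$$\mathcal C=\nabla K_W(z-y)\cdot(v_t(z)-v_t(y))+K_W(z-y)g_t(y)+O\big(a_t^2\Theta_sH(z-y)\big).$$
The first two terms are linear in $v_t$. For any field $v$ in its place, they are $O(\Theta_s\|Dv\|_\infty H(z-y))$. Thus $|F_{t+1}-F_t|\lesssim\Theta_s(a_t+\tau)$, and
$$\begin{aligned}|\mathbb E_t(F_{t+1}-F_t)|&\lesssim\Theta_s\tau\big((e_t+\|Du_t\|_\infty)\|b_t\|_\infty+\omega\big)\\&\lesssim\Theta_s\tau(e_t\|b_t\|_\infty+\omega),\end{aligned}$$
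by (5.9), (5.6) and (II). Lemma 4.2 with $\sigma=\Theta_s$ now yields
$$\|b_s\|_\infty\lesssim\Theta_s\Big(\ell^2\omega+\sum_{t<s}\tau e_t\|b_t\|_\infty\Big).$$
The polynomial growth of $\Theta_t$ is harmless, since $\sum_t\tau e_t\Theta_t\lesssim1$. Gronwall's inequality for $\|b_s\|_\infty/\Theta_s$ gives $\|b_s\|_\infty\lesssim\ell^{2n+8}\omega=o(Q\omega)$.

Now let $s>2J$. For $2J\le t<s$, formula (5.8) and (III) give
$$|\mathbb E_t\Delta_t|\lesssim\tau(\|Du_t\|_\infty+\omega)\lesssim\tau(Nw_t+\omega).$$
Lemma 4.2, applied to $\Delta_t\circ\phi_t$, gives $\|b_s\|_\infty\lesssim Q^2\omega=o(Q^3\omega)$. This proves (II).

**5.4. Relaxation of the velocity.** The preceding argument used the smooth cutoff. To pass to the sharp one, we show that the velocity has become small compared with the wavelength $1/N$.

**Lemma 5.2.** *Suppose that at some step $t$ we have (5.4) and $\|S\nu_t-1\|_\infty\lesssim Q^{-2}$. If $t\ge2J$, suppose also that $N\|u_t\|_\infty\le1$. Put*
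$$Y_t=(G_t*\nu_{t+1})\circ\psi_t-u_t.$$
*Then $\|Y_t\|_\infty\lesssim\|v_t\|_\infty$ and, for $p=2,\infty$,*
$$\|\mathbb E_tY_t+\tau u_t\|_p\lesssim\frac\tau Q\|u_t\|_p+1_{\{t<2J\}}\frac\tau N\|S\nu_t-1\|_\infty.\tag{5.10}$$

*Proof.* We omit the index $t$. By definition,
$$Y(z)=\int\big[G(z-y+v(z)-v(y))-G(z-y)\big]\,d\nu(y).\tag{5.11}$$
Its linear part is $\int DG(z-y)(v(z)-v(y))\,d\nu(y)$. This integrand has degree at most $2N$ in $y$, so $\nu$ can be replaced by $S\nu=1+(S\nu-1)$.

The constant contributes $-G*\operatorname{div}v=-\lambda(k)v$. Its conditional mean is $-\tau Xu$ during the warm-up and $-\tau u$ afterwards. By (4.6), $\|u-Xu\|_\infty\lesssim N^{-1}\|S\nu-1\|_\infty$ during the warm-up.

The function $S\nu-1$ contributes a linear operator applied to $v$. Its norm on $L^p$ is at most $2\|DG\|_1\|S\nu-1\|_\infty\lesssim Q^{-1}$.

It remains to bound the Taylor remainder. During the warm-up, (4.5) and (5.4) bound it by a multiple of
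$$\|v\|_\infty\int\frac{a|z-y|}{(|z-y|+1/N)^{n+1}}\,d\nu(y)\lesssim\ell\,a\|v\|_\infty.$$
Here $\|Du\|_2\le\|S\nu-1\|_2\lesssim1$. Afterwards we have $N\|v\|_\infty\le\eta$. The identity $D^2G=DK*DG$ then bounds the remainder by a multiple of
$$N\|v\|_\infty^2\,\big\||DG|*H*\nu\big\|_\infty\lesssim\ell^{n+1}N\|v\|_\infty^2,$$
since $H*\nu\lesssim1$ by (5.4). In both cases the remainder is $O(\ell^{n+1}\eta\|v\|_\infty)$. By (4.3) and the Cauchy–Schwarz inequality, its conditional mean is $O(\ell^{n+1}\eta\tau\|u\|_2)$. Finally, $\ell^{n+1}\eta\le Q^{-1}$. ∎

The lemma applies for $J\le t<\min(T,3J)$. Let $t_0=J$ or $2J$, let $t_0\le s\le t_0+J$, and put $U_t=(G_{t_0}*\nu_t)\circ\phi_t$. When $t_0=J$, use the first formula for $w_s$ also at $s=2J$. Then
$$U_s=(1-\tau)^{s-t_0}U_{t_0}+\sum_{t=t_0}^{s-1}(1-\tau)^{s-t-1}(Y_t+\tau u_t)\circ\phi_t.$$
Each number $(1-\tau)^{s-t-1}w_t$ is at most $2w_s$, and so is $\tau$ times their sum. Formula (5.11) shows that $\operatorname{Lip}Y_t\le m^{O(1)}\|v_t\|_\infty$. By (4.3) and (III), we may therefore apply Lemma 4.2 to $(1-\tau)^{s-t-1}Y_t\circ\phi_t$ with $\sigma=w_s$. Together with (5.10), this gives
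$$\|U_s\|_\infty\le(1-\tau)^{s-t_0}\|u_{t_0}\|_\infty+O\Big((Q^{-1}+\ell^2\omega)w_s+1_{\{t_0=J\}}\frac{Q\omega}N\Big).$$
The error term is $o(w_s)$. It remains to check that $\|u_{t_0}\|_\infty=o(w_{t_0})$.

For $t_0=J$, (5.6) gives $\|u_J\|_\infty\lesssim\|Du_J\|_\infty=o(1)$. This proves (III) for $s<2J$. At $s=2J$ it also gives $\|G_0*\nu_{2J}\|_\infty\le2\ell Q\omega/N$. By (4.6) and (5.3),
$$\|u_{2J}\|_\infty\lesssim(\ell+\ell^n)\,Q\omega/N=o(Q^2\omega/N).$$
This settles the case $t_0=2J$ and completes the proof of Proposition 5.1. ∎

## 6. The flow comes to rest

Condition on a history up to step $3J$ with $T>3J$. Then $\|u_{3J}\|_\infty\le e^{-\ell^2/2}$. Let $T'$ be the first $s$ for which $\sum_{3J\le t<s}a_t>m^{-3}$.

For $3J\le t<T'$, no particle has moved by more than $m^{-3}$ since step $3J$. Hence (5.4) persists, while $S\nu_t$ and $Nu_t$ have changed by $O(N^{n+1}m^{-3})=O(1/m)$. Lemma 5.2 therefore still applies.

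Put $U_t=u_t\circ\phi_t$. The Jacobian remains bounded above and below, so $\|U_t\|_2$ and $\|u_t\|_2$ are comparable. By (5.10) and (4.3),
$$\mathbb E_t\|U_{t+1}\|_2^2\le\big[(1-\tau+C\tau/Q)^2+C\eta\tau\big]\|U_t\|_2^2\le(1-\tau)\|U_t\|_2^2.$$
This is a nonlinear analogue of the contraction in the randomized Kaczmarz method [23]. Since $a_t\lesssim N\|U_t\|_2$,
$$\mathbb E_{3J}\sum_{3J\le t<T'}(a_t+\|U_t\|_2)\lesssim N\tau^{-1}e^{-\ell^2/2}.$$
By Markov's inequality, $T'=\infty$ with conditional probability at least $1-m^{-2}$. On that event, $u_t\to0$ almost surely.

Let $\Omega$ be the event that (4.8) holds, $T>3J$, $T'=\infty$ and $u_t\to0$. Its probability is at least $1-1/m$. On $\Omega$,
$$\sum_{t\ge3J}a_t\le m^{-3},\qquad\sup_{t\ge3J}\|\tilde\rho_t-\tilde\rho_{3J}\|_\infty\lesssim m^{-3}.\tag{6.1}$$
Part (a) of Theorem 3.1 follows from (I), (II), (4.7) and (6.1).

Summability of $a_t$ makes $\phi_t$, $D\phi_t$ and $(D\phi_t)^{-1}$ converge uniformly. By (5.7) and induction on $j$, all higher derivatives converge too. The limit $y$ is smooth and bi-Lipschitz, hence a diffeomorphism. Finally, $u_t\to0$ means that $c_t(k)\to0$ for all $k\in\Lambda$. This proves (b).

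## 7. Evolution of the error

The preceding estimates show only that the error is polylogarithmically small. Their role is to control the coefficients in an energy estimate, which gives its sharp order.

**7.1. An energy estimate.** Define
$$h_t=\rho_t+S\xi_t,\qquad\zeta=|\xi_0|_2+N^{-\beta},\qquad V_t=\|D^rh_t\|_2^2+N^{2r}\zeta^2.$$
The smooth function $h_t$ has mean one and the same Fourier coefficients as $\nu_t$ on $\Lambda$. Because the resolved noise is included in $h_t$, it does not act as a persistent forcing.

By (4.7), $V_0\lesssim N^{2r}\zeta^2$. For $t<T$, (5.3) and (5.6) give
$$\|h_t-1\|_\infty+\|Du_t\|_\infty\lesssim\kappa_t:=e_t+Q^{-1},\qquad\sum_{t<3J}\tau\kappa_t\lesssim1.\tag{7.1}$$

**Lemma 7.1.** *For $t<\min(T,3J)$, we have $\mathbb E_tV_{t+1}\le(1+C\tau\kappa_t)V_t$.*

*Proof.* We omit the index $t$. For $0\le\epsilon\le1$, let $\nabla_\epsilon=(I+\epsilon Dv)^{-\top}\nabla$, and define
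$$\mathcal K_\epsilon(z,y)=K\big(z-y+\epsilon(v(z)-v(y))\big)-\frac{K(z-y)}{1+\epsilon g(z)},$$
$$Z_\epsilon(z)=\int\mathcal K_\epsilon(z,y)\,d\xi(y),\qquad\Psi(\epsilon)=(1+\epsilon g)^{1/2}\,\nabla_\epsilon^r\Big(\frac h{1+\epsilon g}+Z_\epsilon\Big).$$
We have $Z_0=0$ and $h_{t+1}\circ\psi=h/(1+g)+Z_1$. Therefore
$$\Psi(0)=D^rh,\qquad\|\Psi(1)\|_2=\|D^rh_{t+1}\|_2.$$

By (4.4) and the bounds on the derivatives of $v$, for $j,j'\le r$ and $l\le2$,
$$|D_z^jD_y^{j'}\partial_\epsilon^l\mathcal K_\epsilon|\lesssim\|Dv\|_\infty^lN^{j+j'}H(z-y).$$
Indeed, each $\epsilon$-derivative falling on $K$ brings a factor $N|v(z)-v(y)|\le\|Dv\|_\infty N|z-y|$, and the decay of $K$ absorbs two factors $N|z-y|$. Test against an $L^2$ function of $z$, and use Young's convolution inequality and (5.2). This gives
$$\|D^j\partial_\epsilon^lZ_\epsilon\|_2\lesssim\|Dv\|_\infty^lN^j\zeta.\tag{7.2}$$

Expand $\Psi$ as a linear combination of $D^jh$ and $D^jZ_\epsilon$, with $0\le j\le r$. The coefficients of order $j$ contain $r-j$ derivatives of smooth functions of $\epsilon Dv$. Their $l$-th derivatives in $\epsilon$ are therefore $O(a^l|k|^{r-j})$. Interpolation gives
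$$|k|^{r-j}\|D^jh\|_2\lesssim|k|^r\|h\|_2+\|D^rh\|_2.$$
With (7.2), it follows that $\|\Psi^{(l)}(\epsilon)\|_2\lesssim a^l(|k|^r+V^{1/2})$ for $l=1,2$. Taylor's formula yields
$$V_{t+1}\le V+2\langle D^rh,\Psi'(0)\rangle+Ca^2(|k|^{2r}+V).\tag{7.3}$$

The derivative $\Psi'(0)$ is linear in $v$. It is the sum of $-D^r\operatorname{div}v$, of $D^r\partial_\epsilon Z_\epsilon|_{\epsilon=0}$, and of fixed bilinear expressions in $D^{r-j+1}v$ and $D^j(h-1)$, for $0\le j\le r$. Taking its conditional mean replaces $v$ by $\tau u$. At $\epsilon=0$, bound (7.2) holds for every field with spectrum in $\Lambda$, and so for $u$.

For the bilinear terms we use the Gagliardo–Nirenberg–Moser inequality [24, Chapter 13],
$$\big\||D^{r-j}f_1|\,|D^jf_2|\big\|_2\lesssim\|f_1\|_\infty\|D^rf_2\|_2+\|f_2\|_\infty\|D^rf_1\|_2,$$
with $f_1=Du$ and $f_2=h-1$. Since $\|D^{r+1}u\|_2\le\|D^rh\|_2$, estimate (7.1) gives
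$$\|\mathbb E_t\Psi'(0)+\tau D^r\operatorname{div}u\|_2\lesssim\tau\kappa V^{1/2}.$$
Moreover, because $0\le\lambda\le1$,
$$\langle D^rh,D^r\operatorname{div}u\rangle=\sum_{k\in\Lambda}\lambda(k)|k|^{2r}|c(k)|^2\ge\|D^{r+1}u\|_2^2.$$
By (4.3), $\mathbb E_ta^2|k|^{2r}=\eta\tau\|D^{r+1}u\|_2^2$ and $\mathbb E_ta^2\lesssim\tau\kappa$. Thus (7.3) gives
$$\mathbb E_tV_{t+1}\le(1+C\tau\kappa)V-(2-C\eta)\tau\|D^{r+1}u\|_2^2.$$
For large $m$ we have $C\eta\le2$, which proves the lemma. ∎

Iterating the lemma and using (7.1), we obtain, for every sample satisfying (4.8),
$$\mathbb E_0\big[1_{\{T>3J\}}V_{3J}\big]\lesssim N^{2r}\zeta^2.\tag{7.4}$$

**7.2. Back to the estimate.** Work on $\Omega$, at $t=3J$. The Fourier coefficients of $h_t$ on $\Lambda$ have total Euclidean norm $O(N\|u_t\|_2)=O(1/m)$. All other nonzero frequencies satisfy $|k|>N$. Hence
$$\|\rho_t-1\|_2\le\|h_t-1\|_2+\|S\xi_t\|_2\lesssim m^{-1}+N^{-r}V_t^{1/2}.$$
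By (7.4) and Lemma 4.1,
$$\mathbb E\big[1_\Omega\|\rho_{3J}-1\|_2^2\big]\lesssim\delta^2.\tag{7.5}$$

The duality between the two densities is the identity
$$\rho_0-\tilde\rho_t=\tilde\rho_t\cdot(\rho_t-1)\circ\phi_t.$$
Since $\tilde\rho_t$ is bounded, it gives $\|\rho_0-\tilde\rho_t\|_2\lesssim\|\rho_t-1\|_2$. Combining (7.5), (4.7) and (6.1) proves the $L^2$ bound in (c). The bound on the divergence follows from $D_{KL}(\rho,\tilde\rho_t)\le\int(\rho-\tilde\rho_t)^2/\tilde\rho_t$ and the lower bound on $\tilde\rho_t$ in (a).

**7.3. The Wasserstein distance.** Let $n\ge3$, and write $\|f\|_{-1}^2=\sum_{k\ne0}|k|^{-2}|\hat f(k)|^2$. For two densities bounded below by $c_*>0$, the Benamou–Brenier formula [25], applied along the segment joining them, gives
$$W_2(f_1,f_2)\le c_*^{-1/2}\|f_1-f_2\|_{-1}.$$
Thus $W_2(\rho,\rho_0)\lesssim N^{-\beta-1}$. By (6.1), the steps after $3J$ contribute $O(m^{-3})$. At $t=3J$, the Lipschitz bound on $\phi_t^{-1}$ gives
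$$W_2(\tilde\rho_t,\rho_0)\lesssim W_2(1,\rho_t)\lesssim\|\rho_t-1\|_{-1}.$$

The frequencies outside $\Lambda$ contribute at most $\|\rho_t-1\|_2/N$ to this norm, which is controlled by (7.5). On $\Lambda$ we write $\rho_t=\nu_t-\xi_t$. The first term contributes $\|u_t\|_2\le e^{-\ell^2/2}$.

The second contributes the supremum of $|\int f\circ\phi_t\,d\xi_0|$ over functions $f$ with spectrum in $\Lambda$ and $\|Df\|_2\le1$. By (I), such functions satisfy $\|D(f\circ\phi_t)\|_{r-1,2}\lesssim1$. Since $\xi_0$ has mass zero, the square of this supremum is at most a constant times
$$\sum_{k\ne0}\frac{|\hat\xi_0(k)|^2}{|k|^2(1+|k|/N)^{2r-2}}.$$
For $n\ge3$, this sum has expectation $O(N^{n-2}/m+N^{-2\beta-2})=O(\delta^2/N^2)$. This completes the proof of Theorem 3.1. ∎

## 8. Concluding remarks

For the algorithm studied here, limiting the length-scale of each elementary map regularizes a composition of unlimited depth. The likelihood has no maximum over these compositions. The ascent nevertheless comes to rest, because the particles form an exact quadrature rule for every function that its gradients can detect. For the appropriate length-scale, the resulting estimate has minimax accuracy.

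The cumulative-distribution coordinates used in [1, section 3] turn the standard Gaussian into the uniform density on a cube. The $L^1$ bound of Corollary 3.2 therefore transfers to densities on $\mathbb R^n$ whose ratio to the Gaussian, in those coordinates, is periodic and belongs to $\mathcal P(\beta,R)$. The maps are then one-dimensional only in the new coordinates. The mollified piecewise linear maps of [1], acting directly on $\mathbb R^n$, are not covered.

The results are asymptotic in $m$. The constants depend on the dimension, and the exponent $A$ is far too large to guide the practical choice of a step size. We do not know whether the warm-up can be removed, whether a step size independent of $m$ suffices, or whether the logarithmic gap between Theorem 3.1 and Proposition 3.3 can be closed.
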